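# Consistency of Interaction Kernel Learning by Dominated Convergence

Claude

*Autonomous unpublished manuscript*

## 1 A shorter argument

We give a short proof of the main theorem of Bongini, Fornasier, Hansen and Maggioni [1, Theorem 2.1]: constrained least squares estimators recover the interaction kernel of a particle system as the number of particles grows. Our proof departs in two ways from the one in [1] and from the one in the published version [2].

1.) We label the particles of all the systems, finite and infinite, by the points of one probability space. The error functionals become integrals against a fixed measure, and the limit is taken by dominated convergence. This replaces the Wasserstein estimates, the Fatou lemma for varying measures, Egorov's theorem and the Γ-convergence argument.

2.) The limit step uses no modulus of continuity for the estimators. It therefore treats all Sobolev exponents $1\le p\le\infty$ together, whereas [1] uses two separate arguments and [2] treats only $p=\infty$.

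No lemma of [1] or [2] is used, and the convergence of the particle system is proved along the way.

Two assertions of [1, Theorem 2.1] are false as printed. Uniform convergence can fail for $p=1$, and the derivatives need not converge weakly with respect to a distance distribution $\rho$ that has a singular part. We prove these two assertions in corrected form, and Example 4.2 refutes the printed form under all the hypotheses of [1]. The other assertions are proved in full, under a weaker approximation hypothesis.

### 1.1 Particles and mean field

For $b:[0,\infty)\to\mathbb R$ and $z\in\mathbb R^d$ put

$$F[b](z)=-b(|z|)\frac{z}{|z|}\quad(z\neq0),\qquad F[b](0)=0 .$$

Let $X$ be the space of those $b$ with $b(0)=0$ for which $F[b]$ is locally Lipschitz. Fix $a\in X$, a time $T>0$ and a compactly supported probability measure $\mu_0$. Draw $x_1(0),x_2(0),\dots$ independently from $\mu_0$. The first $N$ points evolve by

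$$\dot x_i=(F[a]*\mu_t^N)(x_i),\qquad \mu_t^N=\frac1N\sum_{j=1}^N\delta_{x_j(t)} .\tag{1}$$

The mean-field solution is $\mu_t=\mathcal T_t\#\mu_0$, where $\mathcal T_t$ is the flow of $\dot x=(F[a]*\mu_t)(x)$.

As in [1], these solutions are taken to exist on $[0,T]$ and to be supported in one closed ball of radius $R$. This is automatic if $a$ grows at most linearly. All distances then lie in $K=[0,2R]$. We write $L$ for the Lipschitz constant of $F[a]$ on $\{|z|\le 2R\}$. Both velocity fields are $L$-Lipschitz on the ball of radius $R$, so two trajectories of the same field which meet at one time agree at all times.

### 1.2 Estimating $a$

For bounded Borel functions $b$ on $K$ let

$$E(b)=\frac1T\int_0^T\!\!\int_{\mathbb R^d}\big|(F[b-a]*\mu_t)(x)\big|^2\,d\mu_t(x)\,dt ,\tag{2}$$

and define $E_N(b)$ in the same way with $\mu^N_t$ in place of $\mu_t$.

The norm $\|\cdot\|_{1,p}$ is not defined in [1]. Following [2], we use Lebesgue measure on $K$ and set $\|b\|_{1,p}=\|b\|_{L_p(K)}+\|b'\|_{L_p(K)}$. Sobolev functions are identified with their continuous representatives, and $\|\cdot\|_\infty$ is the supremum norm on $K$.

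We minimize $E_N$ over sets $A_N$ which satisfy, for some constant $M$,

$$A_N\subset\{b:\|b\|_{1,p}\le M\},\qquad \varepsilon_N:=\inf_{b\in A_N}\|b-a\|_\infty\longrightarrow0 .\tag{3}$$

In [1] one has $M=\|a\|_{1,p}$ and $A_N=\{b\in V_N:\|b\|_{1,p}\le M\}$ with $V_N$ finite-dimensional, so minimizers exist. The approximation hypothesis made there, applied to $a$ alone, gives (3).

Since $E_N(b)\le\|b-a\|_\infty^2$, every minimizer $\widehat a_N$ satisfies

$$E_N(\widehat a_N)\le\varepsilon_N^2 .\tag{4}$$

### 1.3 The measure $\rho$ and coercivity

Let $\rho$ be the law of $|\mathcal T_tx-\mathcal T_ty|$, where $t,x,y$ are independent, $t$ is uniform on $[0,T]$, and $x,y$ have law $\mu_0$. The coercivity condition of [1] asks for a constant $c>0$ with

$$E(b)\ge c\,\|b-a\|^2_{L_2(\rho)}\qquad\text{for all } b\in X.\tag{5}$$

The value $b(0)$ enters neither $E$ nor $E_N$. We therefore work with the restriction $\rho_+$ of $\rho$ to $(0,\infty)$ and with its support $S\subset K$. This set is $\operatorname{supp}\rho$, except possibly for an isolated point at $0$. If $A_N\subset X$, then $\widehat a_N(0)=a(0)=0$ and the distinction is immaterial.

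The map $h\mapsto E(a+h)^{1/2}$ is a seminorm, and by Jensen's inequality it is at most $\|h\|_{L_2(\rho_+)}$. Moreover $X$ contains $C_c^\infty(0,\infty)$, which is dense in $L_2(\rho_+)$. Hence (5) extends by continuity to

$$E(b)\ge c\,\|b-a\|^2_{L_2(\rho_+)}\qquad\text{for all bounded Borel } b.\tag{6}$$

### 1.4 Quoted results

Besides Gronwall's inequality and the Arzelà–Ascoli theorem, we use three textbook facts.

* **Varadarajan** [6, Theorem 11.4.1]. The empirical measures of an i.i.d. sequence in a separable metric space almost surely converge weakly to the common law.
* **Skorokhod** [6, Theorem 11.7.2]. If probability measures $\nu_N$ on a separable metric space converge weakly to $\nu$, there are random variables on one probability space, with laws $\nu_N$, which converge almost everywhere to a random variable with law $\nu$.
* **Helly** (needed only for $p=1$). A uniformly bounded sequence of nondecreasing functions on an interval has a subsequence which converges at every point.

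## 2 The main result

**Theorem 2.1.** *Let $1\le p\le\infty$, assume (3), and let $\widehat a_N$ minimize $E_N$ over $A_N$. Almost surely the following statements hold.*

*(i) If $p>1$, every subsequence of $(\widehat a_N)_N$ has a further subsequence which converges uniformly on $K$ to a continuous function $\overline a$ with $E(\overline a)=0$.*

*(ii) If in addition (5) holds, then $\overline a=a$ on $S$, and the entire sequence converges to $a$ uniformly on $S$.*

*(iii) Along the subsequence in (i), $\widehat a_N'\to\overline a'$ weakly in $L_p(K)$ (weakly-$\ast$ if $p=\infty$). Let $\rho_{ac}=w\,dr$ be the absolutely continuous part of $\rho$, and let $1<q<\infty$. The convergence also holds weakly in $L_q(\rho_{ac})$ if and only if the derivatives are bounded in that space. They are bounded for every $q$ if $p=\infty$, and for $q\le p$ if $w$ is bounded.*

*(iv) If $p=1$ and $\rho_+$ has no atoms, then (i) holds with pointwise convergence and a limit $\overline a$ of bounded variation. Under (5) we have $\overline a=a$ $\rho_+$-a.e., and the entire sequence converges to $a$ in $L_2(\rho_+)$.*

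The hypothesis on atoms in (iv) is weaker than the absolute continuity on which the argument for $p=1$ in [1, Lemma 2.4] relies. Proposition 4.1 gives a condition under which the convergence in (iv) is uniform.

The proof rests on one lemma. Given a probability space $\Omega$, whose measure we write as $du$ or $dv$, equip $[0,T]\times\Omega^2$ with the probability measure $T^{-1}dt\,du\,dv$. For bounded measurable $G:[0,T]\times\Omega^2\to\mathbb R^d$ put

$$Q(G)=\frac1T\int_0^T\!\!\int_\Omega\Big|\int_\Omega G(t,u,v)\,dv\Big|^2du\,dt .$$

Then $Q^{1/2}$ is a seminorm bounded by the $L_2$ norm. In particular, $Q$ is continuous under bounded a.e. convergence.

**Lemma 2.2.** *For almost every sample $(x_i(0))_i$ there are a probability space $\Omega$ and measurable maps $Z,Z_N:[0,T]\times\Omega^2\to\{|z|\le2R\}$ such that $|Z|$ has law $\rho$ and*

$$E(b)=Q\big(F[b-a](Z)\big),\qquad E_N(b)=Q\big(F[b-a](Z_N)\big)\tag{7}$$

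*for all bounded Borel $b$. At almost every point, $Z_N\to Z$, and if $Z=0$ then $Z_N=0$ for all large $N$.*

*Proof.* **Step 1:** Number the atoms of $\mu_0$ by positive integers. Let $\iota(x)$ be the number of $x$ if $x$ is an atom, and $\iota(x)=0$ otherwise. Apply Varadarajan's theorem to the i.i.d. points $(x_i(0),\iota(x_i(0)))$ of $\mathbb R^d\times\mathbb Z$, and fix a sample for which it holds.

All the measures involved are carried by the graph of $\iota$. Skorokhod's theorem thus gives $\xi_N,\xi:\Omega\to\mathbb R^d$ with laws $\mu_0^N,\mu_0$ such that $\xi_N\to\xi$ and $\iota(\xi_N)\to\iota(\xi)$ a.e. Since $\iota$ is integer-valued, $\xi_N(u)=\xi(u)$ for large $N$ at almost every $u$ for which $\xi(u)$ is an atom.

**Step 2:** Let $Y(t,u)=\mathcal T_t\xi(u)$, and let $Y_N(t,u)$ be the position at time $t$ of a particle of (1) which starts at $\xi_N(u)$. Put

$$Z(t,u,v)=Y(t,u)-Y(t,v),\qquad Z_N(t,u,v)=Y_N(t,u)-Y_N(t,v).$$

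The laws of $Y(t,\cdot)$ and $Y_N(t,\cdot)$ are $\mu_t$ and $\mu_t^N$. This gives (7) and the law of $|Z|$. It also shows that $Y$ and $Y_N$ solve the same equation,

$$\partial_tY(t,u)=\int_\Omega F[a]\big(Y(t,u)-Y(t,v)\big)\,dv .$$

Set $\Delta_N(t,u)=|(Y_N-Y)(t,u)|+\|(Y_N-Y)(t,\cdot)\|_{L_2(\Omega)}$. Subtracting the two equations, we get $|\partial_t(Y_N-Y)|\le L\Delta_N$ and $\|\partial_t(Y_N-Y)\|_{L_2(\Omega)}\le2L\Delta_N$. Gronwall's inequality yields

$$\Delta_N(t,u)\le e^{3LT}\Big(|\xi_N(u)-\xi(u)|+\|\xi_N-\xi\|_{L_2(\Omega)}\Big).\tag{8}$$

The right side tends to $0$ for almost every $u$, because $\xi_N\to\xi$ boundedly. Hence $Z_N\to Z$ a.e.

**Step 3:** If $Z(t,u,v)=0$, then $\xi(u)=\xi(v)$, since trajectories do not merge. By Fubini's theorem this common value is an atom, except on a null set of pairs $(u,v)$. Step 1 then gives $\xi_N(u)=\xi_N(v)$, and so $Z_N(t,u,v)=0$, for large $N$. □

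*Proof of Theorem 2.1.* Fix a sample as in Lemma 2.2.

**Step 1 (selection):** By (3) the $\widehat a_N$ are uniformly bounded. From any subsequence we extract a further one, with pointwise limit $\overline a$, such that

$$\widehat a_N(r_N)\to\overline a(r)\qquad\text{whenever } r_N\to r\in K\setminus D,\tag{9}$$

where $\rho_+(D)=0$.

For $p>1$, Hölder's inequality gives $|\widehat a_N(r)-\widehat a_N(s)|\le M|r-s|^{1-1/p}$. The Arzelà–Ascoli theorem provides a uniformly convergent subsequence, and we take $D=\emptyset$.

For $p=1$, write $\widehat a_N=\widehat a_N(0)+f_N-g_N$, where $f_N(r)$ and $g_N(r)$ are the integrals over $[0,r]$ of the positive and negative parts of $\widehat a_N'$. By Helly's theorem we may assume that $\widehat a_N(0)$ converges and that $f_N\to f$, $g_N\to g$ pointwise. Let $D$ be the countable set of discontinuities of $f+g$; it is $\rho_+$-null by the hypothesis of (iv). For $\delta>0$ and large $N$ we have $f_N(r-\delta)\le f_N(r_N)\le f_N(r+\delta)$, with arguments truncated to $K$, and likewise for $g_N$. Letting $N\to\infty$ and then $\delta\to0$ proves (9).

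**Step 2 (the limit):** We have $F[\widehat a_N-a](Z_N)\to F[\overline a-a](Z)$ a.e. Where $Z\ne0$ this follows from (9), because $|Z|\notin D$ a.e. on that set. Where $Z=0$, both sides vanish for large $N$. By (7), dominated convergence and (4),

$$E(\overline a)=\lim_N E_N(\widehat a_N)\le\lim_N\varepsilon_N^2=0 .$$

This proves (i) and the first part of (iv).

**Step 3 (identification):** Under (5), inequality (6) gives $\overline a=a$ $\rho_+$-a.e. For $p>1$ both functions are continuous, so they agree on $S$. Thus every subsequence has a further one which converges to $a$, uniformly on $S$ if $p>1$ and in $L_2(\rho_+)$ if $p=1$. The entire sequence therefore does so, which proves (ii) and (iv).

**Step 4 (derivatives):** Let $p>1$. The $\widehat a_N'$ are bounded in $L_p(K)$. Every weak (or weak-$\ast$) cluster point $\phi$ satisfies $\int_0^r\phi=\overline a(r)-\overline a(0)$ for all $r\in K$, so $\phi=\overline a'$. This is the first claim of (iii).

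It follows that $\int_B\widehat a_N'\,w\,dr\to\int_B\overline a'\,w\,dr$ for every Borel set $B$ on which $w$ is bounded. Hence $\overline a'$ is the only possible weak cluster point in $L_q(\rho_{ac})$. As this space is reflexive, weak convergence is equivalent to boundedness. The last sentence of (iii) follows from (3). □

## 3 Bongini et al. and related work

**The setting:** The simplest earlier proof that we know is that of [2, Theorem 1.3]. There the force is $-b(|z|)z$, the admissible kernels lie in a ball of $W^{1,\infty}(K)$, and errors are measured in $L_2(r^2d\rho)$. All competing force fields are then uniformly Lipschitz, which is not so in [1].

**Approach:** Compactness is combined with the Wasserstein stability of the mean-field equation, estimates comparing $E_N$ with $E$ [2, Section 4.1], and a Γ-convergence argument. Carrillo, Estrada-Rodriguez, Mikolás and Tang [3, Section 3.1.1] build on this theorem.

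i) Our argument also proves the published theorem, including its rate. Replacing each kernel $b(r)$ by $rb(r)$ turns the functionals and the error norm of [2] into ours. The qualitative statement follows from the Arzelà–Ascoli theorem, applied before this substitution, and Steps 2 and 3 above.

For the rate, construct $Z$ and $Z_N$ from a coupling $(\xi_N,\xi)$ which is optimal for the Wasserstein distance $W_1$. Then $\|\xi_N-\xi\|_{L_2}^2\le2R\,W_1(\mu_0^N,\mu_0)$. Since the fields $F[\widehat a_N-a]$ are now uniformly Lipschitz, (4), (7) and (8) give

$$E(\widehat a_N)^{1/2}\le E_N(\widehat a_N)^{1/2}+C\|Z_N-Z\|_{L_2}\le\varepsilon_N+C'\,W_1(\mu_0^N,\mu_0)^{1/2}.$$

If $\varepsilon_N=O(N^{-\alpha})$ and $W_1(\mu_0^N,\mu_0)=O(N^{-\beta})$, coercivity yields

$$\|\widehat a_N-a\|_{L_2(\rho)}^2=O\big(N^{-\min\{2\alpha,\beta\}}\big).$$

The exponent stated in [2] is $\min\{\alpha,\beta\}$.

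ii) The ingredients are known. Selection by the theorems of Arzelà–Ascoli and Helly comes from [1]. Estimate (8) is a pointwise form of Dobrushin's coupling argument [5]. Cavagnari, Lisini, Orrieri and Savaré [4] use a fixed space of labels and Skorokhod's theorem in their limit theory for multi-agent control. Lang and Lu [7] write the mean-field error as a conditional expectation over an independent copy, which is the first identity in (7). Our contribution is to put $E_N$ and $E$ on the same labels, with the atoms matched, so that no estimate comparing them is needed for Theorem 2.1.

## 4 Analysis of the borderline cases

Nothing in this section is used in the proof of Theorem 2.1.

For $p=1$, uniform convergence does hold when the constraint is the one in [1] and the distances fill $K$. The reason is the classical fact that convergence in variation to a continuous function is uniform.

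**Proposition 4.1.** *In Theorem 2.1 (iv), assume (5), $M=\|a\|_{1,1}$ and $S=K$. Then almost surely $\widehat a_N\to a$ uniformly on $K$.*

*Proof.* It suffices to treat a subsequence chosen as in Step 1. We have $\overline a=a$ on a dense subset of $K$, hence at every point outside the countable set $D$. Therefore $\|\widehat a_N\|_{L_1(K)}\to\|a\|_{L_1(K)}$, and the constraint gives

$$(f+g)(2R)=\lim_N\|\widehat a_N'\|_{L_1(K)}\le\|a'\|_{L_1(K)} .$$

Also $a'=f'-g'$ a.e. If $J$ denotes the sum of the jumps of $f+g$, then

$$\|a'\|_{L_1(K)}\le\int_K(f+g)'\,dr\le(f+g)(2R)-J .$$

Thus $J=0$ and $D=\emptyset$. On the compact set $K$, statement (9) is then uniform convergence. □

The next example satisfies all the hypotheses of [1, Theorem 2.1], including coercivity.

**Example 4.2.** Let $d=1$, $p<\infty$, $K=[0,3]$, $a(r)=(r-2)_+$, and

$$\mu_0=\tfrac23\delta_0+\theta\delta_1+(\tfrac13-\theta)\,\mathcal L^1|_{[0,1]},\qquad\theta\in\{0,\tfrac16\}.$$

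No particle moves, $S=[0,1]$, and $\rho_+\le\mathcal L^1|_{[0,1]}+2\theta\delta_1$.

To check (5), let $h\in X$ and $H=F[h]*\mu_0$, and write $\|\cdot\|$ for the norm of $L_2(0,1)$. For $0<x\le1$ we have $|\int_0^xh-\int_0^{1-x}h|\le\|h\|$, and so

$$|H(x)|\ge\tfrac23|h(x)|-\theta|h(1-x)|-(\tfrac13-\theta)\|h\| .$$

Hence $\|h\|\le3\|H\|$ and $|h(1)|\le\frac32(|H(1)|+\|H\|)$. Condition (5) follows, because

$$\|h\|^2_{L_2(\rho)}\le\|h\|^2+2\theta|h(1)|^2,\qquad E(a+h)\ge\tfrac16\|H\|^2+\theta|H(1)|^2 .$$

Let $V_N$ consist of the continuous piecewise linear functions with nodes in $2^{-N}\mathbb Z$, and let $M=\|a\|_{1,p}\ge1$. Interpolation, followed by rescaling into the ball of radius $M$, verifies the approximation hypothesis of [1].

Let $\psi_N\in V_N$ equal $\pm1$ at $1\pm2^{-N}$ and vanish at all other nodes. The probability that some distance between the first $N$ particles lies in $(1-2^{1-N},1)$ is at most $N^22^{1-N}$. By the Borel–Cantelli lemma, almost surely $\psi_N$ vanishes at every observed distance once $N$ is large. Every admissible multiple of $\psi_N$ then has $E_N=0$ and is a minimizer. We draw three conclusions.

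(a) *The entire sequence need not converge outside $S$.* Both $0$ and $a$ are minimizers, and we may alternate between them.

(b) *Uniform convergence can fail for $p=1$, even on $S$.* Take $\theta=0$ and $\widehat a_N=\psi_N/8$, so that $\|\widehat a_N\|_{1,1}\le1$. These functions tend to $0$ pointwise but equal $-1/8$ at $1-2^{-N}$. No subsequence converges uniformly on $S$.

(c) *The derivatives need not converge weakly in $L_p(\rho)$.* Take $\theta=\frac16$, $1<p<\infty$ and $\widehat a_N=2^{-N}\psi_N$. Then $\|\widehat a_N\|_{1,p}\to0$, so $\overline a=0$. However, $\widehat a_N'(1)=1$, while $\overline a'(1)=a'(1)=0$ and $\rho(\{1\})>0$. Testing against $\chi_{\{1\}}$ rules out every subsequence.

**Example 4.3.** The hypothesis on atoms cannot be dropped from the first assertion of Theorem 2.1 (iv). Let $\mu_0$ be uniform on $\{-1,0,1\}\subset\mathbb R$. Let $a\in X$ be bounded, equal to $1$ near $1$ and equal to $-1$ near $2$. Then $\mu_t=\mu_0$.

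For large $N$, the distance between the outer clusters of (1) is $2+(1-3m_N)t$, where $m_N$ is the fraction of particles starting at $0$. If $3\nmid N$, then $|1-3m_N|\ge1/N$. Put

$$\tau_N(r)=(1-N^4|r-2|)_+,\qquad A_N=\{a+\tau_N,\ a+N^{-1}\},$$

so that (3) holds with $p=1$. For these $N$ we have $E_N(a+\tau_N)\le N^{-3}/T$, while $N^2E_N(a+N^{-1})\to8/27$. The minimizers are therefore eventually $a+\tau_N$. Their pointwise limit is $a+\chi_{\{2\}}$, and $E(a+\chi_{\{2\}})>0$.

*Remark 1.* Allowing atoms of $\mu_0$ in Lemma 2.2 matters, because (5) forces $\mu_0$ to have one. Suppose it has none. Since $|\mathcal T_tx-\mathcal T_ty|\ge e^{-LT}|x-y|$ on $\operatorname{supp}\mu_0$, the quantity $\eta(\delta)=\sup_{t,x}\mu_t(B(x,\delta))$ tends to $0$ with $\delta$. But

$$E(a+\chi_{(0,\delta)})\le\eta(\delta)\,\rho((0,\delta))\qquad\text{and}\qquad\rho((0,\delta))>0,$$

which contradicts (6). For bounded continuous densities the failure of coercivity is known from [7]. Our proof uses (5) only through the implication $E(b)=0\Rightarrow b=a$ $\rho_+$-a.e., so Theorem 2.1 remains valid under this weaker condition.
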